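# Limits of Non-Monotone Submodular Task Allocation with Value Queries: One Half for Two Robots, Strictly Less for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the guarantee of sample greedy task allocation can be improved. That method achieves $1/2$ for monotone submodular utilities and $1/4$ for non-negative, non-monotone ones. We show that, with polynomially many function evaluations, $1/2$ is attainable in the non-monotone case if and only if the team has at most two agents. For three agents, every constant ratio above $28\sqrt3-48\approx0.4974$ requires exponentially many evaluations, whereas $6\sqrt2-8\approx0.4853$ is attainable with linearly many. For at least $10^5$ agents, the limit falls below $0.4772$, slightly below the Oveis Gharan–Vondrák constant $0.4773\ldots$. The limits apply to all randomised algorithms, centralised or not, that access the utilities through function evaluations. To our knowledge, the best limit previously published for this problem was $1/2$.

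## I. Introduction

A multi-robot system must divide its tasks among its members, and submodular utilities are a common model for the value of a bundle of tasks. These utilities need not be monotone, since an extra task can interfere with those that a robot already holds.

Shin, Li and Segui-Gasco [1] proposed Decentralised Sample-based Task Allocation (DSTA) for this setting. Each agent samples the tasks, and a greedy auction is run on the samples. With sampling probability $1/2$, the expected guarantee is $1/2$ for monotone utilities and $1/4$ for non-monotone ones. The authors name the gap to the best achievable guarantee as a direction for future work.

The best guarantee with polynomially many evaluations is known in several cases. For $m$ monotone agents it is $1-(1-1/m)^m$ [2], [3]. For one non-monotone agent it is $1/2$ [4], [5]. For $m\ge2$ identical non-monotone agents who must take all the tasks, it is $1-(1-1/m)^{m-1}$ [6]. None of these values is below $1/2$. The ratio $1/4$ is optimal when tasks arrive online in adversarial order [7], but that result does not restrict offline algorithms.

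The analysis in [1] treats task allocation as maximisation under a partition matroid. Algorithms for matroids therefore apply, including those with ratios $1/e$ [3] and $0.401$ [8] and those in the recent preprints [9], [10]. For general partition matroids, Oveis Gharan and Vondrák [11] proved the limit

$$\rho_{\rm OV}=2\left(e^{-1/2}-e^{-1}\right)=0.47730\ldots$$

Feldman and Kuhnle [12] lowered it to $8/17$, and they report a slightly smaller constant from concurrent work of Aggarwal.

These limits do not pass automatically to task allocation, which is a special case. Their instances impose a fixed budget on one function. An agent has no fixed budget, because it can always take more tasks at the expense of the others. Indeed, the natural team version of the instance in [12] gives no limit below $13/17$ (Remark 2).

This raises the question of whether the monotone guarantee $1/2$ of DSTA can be recovered, by some other algorithm, for all non-monotone teams. This paper shows that it cannot, and that the failure begins at exactly three agents. It also shows that the limit for large teams is strictly below $\rho_{\rm OV}$. The numerical margin is small, but it crosses a known barrier: $\rho_{\rm OV}$ is attainable, up to an arbitrarily small loss, on instances with two disjoint optimal solutions [13].

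The proofs use Vondrák's symmetry gap method [14] and the hyperedge gadgets of [11], [12]. The new part is the design of teams in which competition replaces the budget. In each team, a single price on the shared tasks certifies that no unequal division of them helps. The closest use of prices that we know is Qi's hardness for a submodular function plus a linear term [15].

The accompanying algorithm adapts double greedy [5]. Its ratio has the same form as the cardinality bound in [16], and the value $1/2$ for two agents can also be deduced from [17]. The main contribution of this paper is therefore the limits.

Section II gives the definitions. Section III presents the algorithm and the hard teams, and Section IV analyses them. Section V compares the bounds numerically, and Section VI concludes.

## II. Preliminaries

Write $S+j$ for $S\cup\{j\}$ and $S-j$ for $S\setminus\{j\}$. A set function $f$ is *submodular* if $f(S+j)-f(S)$ is non-increasing in $S$ over the sets not containing $j$. A *utility* is a non-negative submodular function with $f(\emptyset)=0$.

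**Definition 1 (Task allocation [1]).** There are $r$ tasks, forming a set $\mathcal T$, and $m$ agents with utilities $f_1,\dots,f_m$ on $\mathcal T$. The goal is to choose disjoint bundles $S_1,\dots,S_m$ that maximise $\sum_a f_a(S_a)$. The maximum is denoted by $OPT$.

As in DSTA, tasks may remain unassigned. Remark 3 treats the other convention. An *evaluation* returns $f_a(S)$ for any chosen agent $a$ and set $S$.

**Definition 2 (Optimal ratio).** For fixed $m$, let $\rho_m$ be the supremum of all $\rho$ for which some randomised algorithm, using polynomially many evaluations in $r$, has expected value at least $\rho\cdot OPT$ on every instance with $m$ agents.

Agents with zero utility can be added to any instance, so $\rho_m$ is non-increasing in $m$.

**Definition 3 (Multilinear extension).** The multilinear extension of $g:2^{\mathcal U}\to\mathbb R$ is $G(x)=\mathbb E[g(R)]$, where $R$ contains each $u$ independently with probability $x_u$.

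If $g$ is submodular, all second partial derivatives of $G$ are non-positive on $[0,1]^{\mathcal U}$.

**Definition 4 (Directed hyperedge).** For disjoint non-empty sets $P$ and $Q$, let $e_{P,Q}(S)=1$ if $S\cap P\ne\emptyset$ and $Q\not\subseteq S$, and let $e_{P,Q}(S)=0$ otherwise. Braces are omitted for singletons.

The marginal gain of $j\in P$ is $\mathbf 1[S\cap P=\emptyset]\,\mathbf 1[Q\not\subseteq S]$. That of $j\in Q$ is $-\mathbf 1[S\cap P\ne\emptyset]\,\mathbf 1[Q-j\subseteq S]$. Both are non-increasing in $S$, so every non-negative combination of hyperedges is a utility. The multilinear extension of $e_{P,Q}$ is

$$\Big(1-\prod_{u\in P}(1-x_u)\Big)\Big(1-\prod_{u\in Q}x_u\Big).\tag{1}$$

**Definition 5 (Template).** A template is an instance with task set $\mathcal U$ and utilities $g_1,\dots,g_m$, together with a partition of $\mathcal U$ into *classes*. Each $g_a$ must be invariant under some group of permutations whose orbits are exactly the classes.

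For $x\in[0,1]^{\mathcal U}$, let $\bar x$ be obtained by averaging $x$ within each class. Let $OPT_0$ be the optimum of the template, and let $G_a$ be the multilinear extension of $g_a$. The *symmetric value* of the template is

$$SYM=\max\Big\{\sum_aG_a(x^a):\ x^a=\overline{x^a}\ge0\text{ for all }a,\quad \sum_ax^a\le\mathbf 1\Big\}.\tag{2}$$

Different agents may receive different fractions of a class in (2). The hard teams must withstand this freedom.

## III. Algorithm and Hard Instances

### A. Two-Sided Auction

In Algorithm 1, agent $a$ keeps the set $X_a$ of tasks it has won and the set $Y_a$ of tasks it has not yet lost. For each task it announces two numbers.

**Algorithm 1: Two-Sided Auction**

1. Set $X_a\leftarrow\emptyset$ and $Y_a\leftarrow\mathcal T$ for every agent $a$.
2. For each task $j$, in any order:
   - Each agent announces $\Delta_a^+=f_a(X_a+j)-f_a(X_a)$ and $\Delta_a^-=f_a(Y_a-j)-f_a(Y_a)$.
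   - Put $\sigma_a=\Delta_a^++\Delta_a^-$. Choose $p\ge0$ with $\sum_ap_a\le1$ to maximise $\sum_a\big(\Delta_a^+p_a-\tfrac12\sigma_ap_a^2\big)$.
   - Draw at most one winner, choosing $a$ with probability $p_a$.
   - The winner adds $j$ to its set $X_a$. Every other agent removes $j$ from its set $Y_a$.
3. Return $X_1,\dots,X_m$.

Submodularity gives $\sigma_a\ge0$, so the maximisation is concave. If the current values are stored, the algorithm uses at most $2mr+m$ evaluations.

*Remark 1.* DSTA itself cannot guarantee more than $1/4$, even for one agent. Fix a task $z$, and let $f(S)=2$ if $z\in S$ and $f(S)=|S|$ otherwise. This is a utility. If $z$ is sampled, DSTA takes it and stops. With sampling probability $p$, the ratio therefore tends to $p(1-p)$ as $r$ grows.

### B. Hard Teams

All three templates have a shared class $\{s_1,\dots,s_{2k}\}$. Let $P_1$ and $P_2$ be its odd-indexed and even-indexed halves. A task is *private* to an agent if no other utility depends on it.

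For an agent with a private class $\{c_1,c_2\}$, the gadget of [11] is

$$h_{\alpha,\beta}=\alpha\,(e_{c_1,c_2}+e_{c_2,c_1})+\beta\,(e_{P_1,c_1}+e_{P_2,c_2}).$$

It is invariant under permutations within $P_1$ and within $P_2$. It is also invariant under exchanging the two halves together with $c_1$ and $c_2$.

Let $B_a=\{s_a,c_2\}$ for odd $a$ and $B_a=\{s_a,c_1\}$ for even $a$, using the private pair of agent $a$. Then $h_{\alpha,\beta}(B_a)=\alpha+\beta$. If the shared coordinates equal $x$ and the private coordinates equal $c$, then by (1) the multilinear extension equals

$$2(1-c)\big(\alpha c+\beta\phi_k(x)\big),\qquad \phi_k(x)=1-(1-x)^k.\tag{3}$$

The templates are as follows. The positive weights $w$ and $\gamma$ are fixed in Section IV.

**Template I** ($m=3$, $k=2$). Agents 1 and 2 have utility $h_{1,w}$, each with its own private pair. Agent 3 has the cut utility

$$g_3=\frac\gamma2\,(e_{s_1,s_3}+e_{s_3,s_1}+e_{s_2,s_4}+e_{s_4,s_2}).$$

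The bundles $B_1$, $B_2$ and $\{s_3,s_4\}$ give $OPT_0\ge2(1+w)+\gamma$.

**Template II** ($m=2k\ge4$). Every agent has utility $h_{1,w}$ with its own private pair. The bundles $B_a$ give $OPT_0\ge m(1+w)$.

**Template III** ($m=2k=10^5$). Every agent has a private pair and a second private class $\{b_1,\dots,b_m\}$. Its utility is

$$g_a=h_{0.65,\,0.35}+0.0092\sum_{i=1}^m e_{s_i,b_i}+\frac{0.011}{m}\sum_{i=1}^m e_{b_i,\{c_1,c_2\}}.\tag{4}$$

The last two terms are adapted from [12]. Giving agent $a$ the bundle $B_a\cup\{b_i:i\ne a\}$ shows that

$$OPT_0\ge1.0202\,m-0.011.\tag{5}$$

Each construction satisfies Definition 5. The symmetries of $h_{\alpha,\beta}$ listed above are transitive on its two classes. They preserve $g_3$, and they preserve (4) when the $b_i$ are permuted together with the $s_i$. Classes that a utility ignores may be permuted freely.

*Remark 2.* The small weights in (4) matter. Up to vanishing terms, the normalised symmetric value of the instance in [12] is

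$$\tfrac5{17}\,t(1-b)+\tfrac6{17}\big[b(1-c^2)+2c(1-c)\big].$$

Here $t$ is the expected number of constrained elements taken, and the matroid enforces $t\le1$. Suppose instead that $m$ agents with this utility share $m$ such elements. One agent can take $t=m$ and $b=0$, while each of the others obtains $8/17$ from $t=0$, $b=1$ and $c=1/3$. This gives $13/17$ of the optimum in the limit. In (4), the concavity of the dominant first term prevents such specialisation from paying off.

## IV. Analysis

The results are collected in two theorems.

**Theorem 1.** For $m\ge2$, Algorithm 1 has expected value at least

$$\frac{2\sqrt{m-1}}{m+2\sqrt{m-1}}\cdot OPT.$$

**Theorem 2.** Fix $\varepsilon>0$, and fix $m$ and $\bar\rho$ as in one of the following cases:

- (a) $m\ge3$ and $\bar\rho=28\sqrt3-48$;
- (b) $m\ge4$ is even and $\bar\rho=2\big[(1-1/m)^{m/2}-(1-1/m)^m\big]$;
- (c) $m\ge10^5$ and $\bar\rho=0.47718$.

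Every randomised algorithm with expected value at least $(\bar\rho+\varepsilon)OPT$ on all instances with $m$ agents needs $2^{\Omega(r)}$ evaluations in the worst case. The implied constant depends on $m$ and $\varepsilon$.

### A. Algorithm Analysis

*Proof of Theorem 1.* Put $A=\sqrt{m-1}/2$ and $B=1/(2\sqrt{m-1})$. Then

$$AB=\tfrac14,\qquad A=(m-1)B.\tag{6}$$

Let $O_1,\dots,O_m$ be an optimal allocation, and put $Q_a=(O_a\cup X_a)\cap Y_a$. Consider

$$\Phi=\sum_a\big[f_a(Q_a)+Af_a(X_a)+Bf_a(Y_a)\big].$$

Initially $\Phi\ge OPT$, by non-negativity. At termination $Q_a=X_a=Y_a$, so $\Phi$ is $1+A+B$ times the value returned. Since $1+A+B=1+m/(2\sqrt{m-1})$, it suffices to prove that no step decreases $\Phi$ in expectation.

Condition on the history before task $j$, and put $o_a=\mathbf 1[j\in O_a]$. Since $X_a\subseteq Q_a-j\subseteq Y_a-j$, the marginal gain of $j$ at $Q_a-j$ lies in $[-\Delta_a^-,\Delta_a^+]$. If $o_a=1$, the task leaves $Q_a$ with probability $1-p_a$. If $o_a=0$, it enters $Q_a$ with probability $p_a$. The expected change in the term of agent $a$ is thus at least $L_a(\Delta_a^+,\Delta_a^-)$, where

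$$L_a(y,z)=Ap_ay+B(1-p_a)z-o_a(1-p_a)y-(1-o_a)p_az.$$

The optimality conditions for $p$ give a price $\lambda\ge0$ with $\lambda(1-\sum_ap_a)=0$ and

$$\Delta_a^+-\sigma_ap_a\le\lambda,\quad\text{with equality if }p_a>0.$$

Put $y_a=\Delta_a^+-\lambda$ and $z_a=\Delta_a^-+\lambda$, so that $y_a+z_a=\sigma_a\ge0$. There are two cases.

1. If $p_a=0$, then $y_a\le0\le z_a$. Hence $L_a(y_a,z_a)=Bz_a-o_ay_a\ge0$.
2. If $p_a>0$, then $y_a=\sigma_ap_a$ and $z_a=\sigma_a(1-p_a)$. Since $AB=1/4$,
$$L_a(y_a,z_a)=\sigma_a\big[Ap_a^2+B(1-p_a)^2-p_a(1-p_a)\big]\ge0.$$

By linearity,

$$L_a(\Delta_a^+,\Delta_a^-)=L_a(y_a,z_a)+\lambda\big[(1+A+B)p_a-B-o_a\big].$$

Sum over the agents, using $\lambda\sum_ap_a=\lambda$ and $\sum_ao_a\le1$. The expected change in $\Phi$ is at least $\lambda[A-(m-1)B]$, which is zero by (6). ∎

### B. Performance Limits

Lemma 1 converts a template into a lower bound on evaluations. Lemmas 2 and 3 then supply the bounds on the symmetric values. Lemma 1 is the argument of [14], written out for several utilities on a common task set.

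**Lemma 1.** Fix a template with $m$ agents and $OPT_0>0$, and fix $\varepsilon>0$. Achieving ratio $SYM/OPT_0+\varepsilon$ on all instances with $m$ agents requires $2^{\Omega(r)}$ evaluations.

*Proof.* Fix $\zeta>0$.

*Step 1: smoothing.* Let $G$ be one of the extensions $G_a$. Put $d(x)=\|x-\bar x\|_2$ and $H(x)=G(x)-G(\bar x)$.

At any point with $x=\bar x$, invariance makes $\nabla G(x)$ constant on each class. Hence $H$ and $\nabla H$ both vanish there. As $H$ is a polynomial, on the unit cube we have

$$|H|=O(d^2),\qquad|\partial_uH|=O(d),\qquad|\partial_u\partial_vH|=O(1).$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\eta\in(0,1)$, define

$$\theta(x)=\chi\big(\eta\ln(\eta/d(x))\big),$$

with $\theta=1$ when $d=0$. This function is smooth. It equals $0$ when $d\ge\eta$, and $1$ when $d\le\delta:=\eta e^{-1/\eta}$.

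The chain rule gives $|\partial_u\theta|=O(\eta/d)$ and $|\partial_u\partial_v\theta|=O(\eta/d^2)$. Consequently $|\theta H|\le C\eta^2$ and $|\partial_u\partial_v(\theta H)|\le C\eta$, for a constant $C$ independent of $\eta$. Define

$$\hat G(x)=G(x)-\theta(x)H(x)+C\eta\,\|x\|_1\big(|\mathcal U|-\|x\|_1\big).$$

The last term contributes $-2C\eta$ to every second partial derivative. Thus all second partial derivatives of $\hat G$ are non-positive, including the diagonal ones.

The first two terms equal $(1-\theta)G(x)+\theta G(\bar x)$. Hence $\hat G\ge0$, $\hat G(0)=0$, and

$$\hat G(x)=\hat G(\bar x)\quad\text{whenever }d(x)\le\delta.\tag{7}$$

Choose $\eta$ so small that $|\hat G_a-G_a|\le\zeta$ on the cube for every agent.

*Step 2: hiding.* Replace each class $\mathcal C$ by a block of $N|\mathcal C|$ tasks. Split the block uniformly at random into sets $T_u$ of size $N$, one for each $u\in\mathcal C$. Define

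$$\xi_u(S)=|S\cap T_u|/N,\qquad f_a(S)=\hat G_a(\xi(S)).$$

By Step 1, each $f_a$ is a utility. Allocating whole sets $T_u$ gives $OPT\ge OPT_0-m\zeta$ for every split.

The vector $\overline{\xi(S)}$ depends only on how many tasks $S$ has in each block, so it does not depend on the split. For a fixed $S$, Hoeffding's inequality for sampling without replacement gives

$$\Pr\big[d(\xi(S))>\delta\big]\le\pi_N:=2|\mathcal U|\exp\big(-2N\delta^2/|\mathcal U|\big).$$

*Step 3: comparison of runs.* Consider an algorithm with at most $q$ evaluations, and fix its random bits. Run it with the answers $\hat G_a(\overline{\xi(S)})$. These answers also define utilities, since averaging is a linear map with non-negative coefficients. The queries of this run and its output bundles $S_1,\dots,S_m$ do not depend on the split.

With probability at least $1-(q+m)\pi_N$, all these sets satisfy $d(\xi(S))\le\delta$. By (7), the run on the true utilities is then identical. The vectors $\overline{\xi(S_a)}$ are feasible in (2), so the value returned is at most $SYM+m\zeta$.

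All values are bounded independently of $N$. If $q\le\exp(N\delta^2/|\mathcal U|)$, the expected value over the split and the random bits is therefore at most $SYM+m\zeta+o(1)$. Some fixed split satisfies the same bound.

Taking $\zeta$ small proves the claim for $r=N|\mathcal U|$. Other large values of $r$ follow by adding tasks that every agent ignores. ∎

**Lemma 2.** Let $k\ge2$ and $0<\tau<1/2$. Put $w=1/\tau-2$, and suppose that $w\le1-1/k$. Define

$$V(x)=\tfrac12\big(1+w\phi_k(x)\big)^2.$$

Then $V$ is increasing and concave on $[0,1]$, and expression (3) for $h_{1,w}$ is at most $V(x)$ for every $c$. If $\phi_k(x^*)=\tau$, then

$$V(x^*)=2\tau(1-\tau)(1+w).\tag{8}$$

*Proof.* The numbers $1-c$ and $c+w\phi_k(x)$ have sum $1+w\phi_k(x)$. Twice their product is therefore at most $V(x)$. Clearly $V$ is increasing. With $v=1-x$,

$$V''(x)=wk\,v^{k-2}\big[wk\,v^k-(k-1)(1+w\phi_k(x))\big]\le0,$$

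because $wk\le k-1$. Finally, $1+w\tau=2(1-\tau)$ and $1+w=(1-\tau)/\tau$, which give (8). ∎

**Lemma 3.** Let $(\kappa,\mu)$ be $(0,\,0.1238)$ or $(0.011,\,0.133)$. For all $u\in[0,1]$ and $t\ge0$,

$$1.3\,u(1-u)+0.7\,u(1-e^{-t/2})+\kappa u(2-u)-\mu t\le0.3538.\tag{9}$$

*Proof.* The left side increases with $u$ on $[0,1/2]$, so assume $u\ge1/2$. Applying $e^z\ge1+z$ with $z=\ln(0.35u/\mu)-t/2$ gives

$$0.7\,ue^{-t/2}+\mu t\ge2\mu\big(1+\ln(0.35u/\mu)\big).$$

The left side of (9) is thus at most

$$\psi(u)=(2+2\kappa)u-(1.3+\kappa)u^2-2\mu\big(1+\ln(0.35u/\mu)\big).$$

On $[1/2,1]$ we have $\psi''\le-2.6+8\mu<-1$. Hence, for any $u_0$ in this interval,

$$\psi(u)\le\psi(u_0)+\tfrac12\psi'(u_0)^2.$$

Direct substitution gives the following values.

| | $(\kappa,\mu)=(0,\,0.1238)$ | $(\kappa,\mu)=(0.011,\,0.133)$ |
|---|---|---|
| $u_0$ | $0.614$ | $0.603$ |
| $(2+2\kappa)u_0-(1.3+\kappa)u_0^2$ | $0.7379052$ | $0.742574601$ |
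| $0.35u_0/\mu$ | $>1.7358$ | $>1.5868$ |
| $\ln(0.35u_0/\mu)$ | $>0.5514$ | $>0.4617$ |
| $\psi(u_0)$ | $<0.35378$ | $<0.35377$ |
| $\lvert\psi'(u_0)\rvert$ | $<0.001$ | $<0.001$ |

In both cases $\psi(u)<0.3538$. ∎

The three lemmas now combine to prove the limits.

*Proof of Theorem 2.* By Lemma 1 and the addition of agents with zero utility, it suffices to bound $SYM/OPT_0$ for each template. Take a feasible point of (2), and let $x_a$ be the fraction of the shared class held by agent $a$. Thus $\sum_ax_a\le1$.

*(a) Template I.* Set

$$x^*=2-\sqrt3,\qquad\tau=2\sqrt3-3.$$

These numbers satisfy $\phi_2(x^*)=\tau$ and $2x^*+\tau=1$. The weight $w=1/\tau-2=2/\sqrt3-1$ is below $1/2$, so Lemma 2 applies with $k=2$.

By (1), agent 3 obtains $W(x_3)=2\gamma x_3(1-x_3)$. Put $\lambda=V'(x^*)>0$ and choose

$$\gamma=\frac{\lambda}{2(1-2\tau)}>0.$$

Then $W'(\tau)=\lambda$ as well. Both $V$ and $W$ lie below their tangents, so the total value is at most

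$$\begin{aligned}V(x_1)+V(x_2)+W(x_3)&\le2V(x^*)+W(\tau)+\lambda(x_1+x_2+x_3-1)\\&\le2\tau(1-\tau)\big[2(1+w)+\gamma\big]\\&\le2\tau(1-\tau)\,OPT_0.\end{aligned}$$

The second line uses (8). Finally, $2\tau(1-\tau)=28\sqrt3-48$.

*(b) Template II.* Set $x^*=1/m$, $\tau=\phi_k(x^*)$ and $w=1/\tau-2$. Then $1-e^{-1/2}<\tau<1/2$. For $k=2$ we have $w=2/7$, and for $k\ge3$ we have $w<0.55$. Lemma 2 therefore applies. Concavity and monotonicity give

$$SYM\le mV(1/m)=2\tau(1-\tau)\,m(1+w)\le2\tau(1-\tau)\,OPT_0.$$

Since $1-\tau=(1-1/m)^{m/2}$, this is the stated bound.

*(c) Template III.* Consider one agent, with fractions $x$, $c$ and $b$ on its three relevant classes. Put $t=mx$ and $u=1-c$.

Since $(1-x)e^x\ge1-x^2$, Bernoulli's inequality gives

$$(1-x)^k\ge e^{-kx}(1-kx^2)\ge e^{-kx}-1/k.$$

The last step uses $z^2e^{-z}\le1$ for $z\ge0$. Hence $\phi_k(x)\le1-e^{-t/2}+2/m$. By (1), (3) and (4),

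$$G_a\le1.3\,u(1-u)+0.7\,u(1-e^{-t/2})+0.0092\,t(1-b)+0.011\,b\,u(2-u)+\frac{1.4}m.$$

Subtract the payment $0.133\,t$. The right side is affine in $b$, so it is largest at $b=0$ or $b=1$. These are exactly the two cases of Lemma 3. Therefore

$$G_a\le0.3538+0.133\,mx_a+\frac{1.4}m.$$

Summing over the agents yields $SYM\le0.4868\,m+1.4$. With $m=10^5$, inequality (5) gives

$$\frac{SYM}{OPT_0}\le\frac{48681.4}{102019.989}<0.47718.\qquad∎$$

**Corollary 1.** Ratio $1/2$ is attainable for all utilities with polynomially many evaluations if and only if $m\le2$. Moreover,

$$\rho_1=\rho_2=\tfrac12>28\sqrt3-48\ge\rho_3\ge6\sqrt2-8>\rho_{10}.$$

*Proof.* Theorem 1 gives $1/2$ for $m=2$, and hence for $m=1$. It gives $6\sqrt2-8$ for $m=3$.

The limit $\rho_1\le1/2$ is due to [4]. It also follows from Lemma 1, applied to one agent with utility $e_{c_1,c_2}+e_{c_2,c_1}$. Theorem 2(a) excludes $1/2$ for every $m\ge3$, and Theorem 2(b) gives $\rho_{10}<0.4837$. ∎

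*Remark 3.* Both theorems also hold if every task must be assigned, with $OPT$ taken over complete allocations. In the templates, each unused private task can be given to an agent that ignores it. In Algorithm 1, impose $\sum_ap_a=1$. The price may then be negative, but $\sum_ao_a=1$, so its total coefficient in the proof is exactly zero.

## V. Numerical Comparison

The table evaluates the proved bounds for non-monotone utilities. Guarantees are rounded down and limits are rounded up.

| Agents $m$ | DSTA [1] | Algorithm 1 | Earlier limit [4] | Limit proved here |
|---|---|---|---|---|
| 2 | 0.25 | 0.5 | 0.5 | 0.5 |
| 3 | 0.25 | 0.4852 | 0.5 | 0.4975 |
| 4 | 0.25 | 0.4641 | 0.5 | 0.4922 |
| 6 | 0.25 | 0.4270 | 0.5 | 0.4877 |
| 10 | 0.25 | 0.3750 | 0.5 | 0.4837 |
| $10^5$ | 0.25 | 0.0062 | 0.5 | 0.4772 |

Algorithm 1 is optimal for two agents and is within $0.013$ of the optimal ratio for three. Its guarantee exceeds $1/4$ for $m\le34$, and it uses $O(mr)$ evaluations, compared with the bound $O(mr^2)$ for DSTA. For large teams, the general matroid algorithms [3], [8]–[10] give better guarantees.

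## VI. Conclusions and Future Work

With polynomially many evaluations, the non-monotone guarantee $1/4$ of sample greedy task allocation can be raised to $1/2$ exactly when there are at most two agents. A third agent creates enough competition to make $1/2$ unattainable, even for a central planner. In large teams the limit is strictly below the Oveis Gharan–Vondrák constant.

The exact value of $\rho_m$ remains open for every $m\ge3$. Our large-team limit is also higher than the known limit for general partition matroids. It would be valuable to decide whether task allocation is strictly easier than that problem, since this would show that the matroid formulation used in [1] discards useful structure.
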